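# A Simple Fully Combinatorial Algorithm for Bisubmodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a real-valued bisubmodular function on a signed ring family over $n$ elements, where the function is given by an oracle with running time EO and the family by a skew-symmetric directed graph. McCormick and Fujishige showed that such a function can be minimized by a combinatorial algorithm in $O(n^7\mathrm{EO}\log n)$ time, and by a fully combinatorial one in $O(n^9\mathrm{EO}\log^2 n)$ time. We give a short, self-contained proof of both results through one fully combinatorial algorithm that takes $O(n^5\mathrm{EO}+n^6)$ time. It is a signed version of Kamiyama's recent priority-update algorithm for submodular functions. Its inner loop subtracts a greedy vector from a list of priorities and sorts the list again. The proof uses no flows, scaling, convex combinations or min-max theorem.

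## 1 Introduction

We first describe the problem, then review earlier algorithms and say which of their ideas we use.

### 1.1 Motivation

Let $E$ be a set of $n\ge1$ elements, and let $\overline E=\{+e,-e\mid e\in E\}$. A *signed set* is a set $X\subseteq\overline E$ that contains no pair $u,-u$. Signed sets encode $0,\pm1$ vectors, and their natural intersection and union are

$$X\sqcap Y=X\cap Y,\qquad X\sqcup Y=\{u\in X\cup Y\mid -u\notin X\cup Y\}.$$

A family $\mathcal R$ closed under these two operations is a *signed ring family*. A function $f:\mathcal R\to\mathbb R$ is *bisubmodular* if

$$f(X)+f(Y)\ge f(X\sqcup Y)+f(X\sqcap Y)\quad\text{for all }X,Y\in\mathcal R.\tag{1}$$

Linear systems with $0,\pm1$ coefficients and bisubmodular right-hand sides describe, for example, the convex hulls of delta-matroids and jump systems [4]. Testing a point against such a system is an instance of the following problem.

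**Bisubmodular Function Minimization (BSFM):** find $X\in\mathcal R$ with $f(X)$ as small as possible.

Submodular function minimization (SFM) is the case where only positive signs occur. The function is accessed through an oracle, and $\mathrm{EO}\ge1$ denotes the time for one call. A strongly polynomial algorithm is *fully combinatorial* if it handles function values only by addition, subtraction and comparison.

### 1.2 History of SFM and BSFM Algorithms

The first polynomial algorithms for SFM [9] and BSFM [16] used the ellipsoid method. Combinatorial strongly polynomial SFM algorithms are due to Schrijver [18] and to Iwata, Fleischer and Fujishige (IFF) [11]. Fully combinatorial ones followed in Iwata [10] and in Iwata and Orlin [12].

Fujishige and Iwata [7] adapted the IFF scaling method to obtain a weakly polynomial BSFM algorithm. McCormick and Fujishige [15, Theorems 3.10 and 3.12] then obtained the two bounds quoted in the abstract. Fujishige and Tanigawa [8] later gave combinatorial algorithms for the wider class of skew-bisubmodular functions.

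The proof in [15] rests on a min-max theorem and on the structure of unbounded bisubmodular polyhedra. Its algorithm maintains a convex combination of vertices and two skew-symmetric flows, and changes them by augmenting paths, two kinds of exchange step and linear algebra, all within scaling phases. A further argument discretizes these steps to make them fully combinatorial.

Recently Kamiyama [13] gave a fully combinatorial $O(n^5\mathrm{EO}+n^6)$ algorithm for SFM that maintains just an ordering and one priority per element. Its basic update, subtracting a greedy vector, is also the update of herding, or of the Frank–Wolfe method with uniform weights [3].

Here we prove the same bound for BSFM, with the signed ring family given by a skew-symmetric graph as in [15]. This implies both theorems of [15]. Two sources are essential to the proof.

- From Kamiyama [13] come the priorities, the sorting rule that exchanges priorities along arcs, and the quadratic invariant with its averaging proof. Our Lemmas 2.2(b), 3.1 and 3.2 are signed versions of his Lemmas 3.11, 3.8 and 3.12–3.13.
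- From McCormick and Fujishige [15], who build on [11, 14], comes the outer loop. It takes an element of largest marginal value and either finds an implication or rules that element out. Our Lemmas 2.3 and 3.4 correspond to their Lemmas 2.3, 3.9, 2.1 and 3.8.

Our contribution is to make the priority method work with signs. We keep all signed elements in one symmetric list, so that a change of sign is an ordinary sorting step at the middle of the list. Greedy values have the required upper bound only on the first half of this list, and we show that this is enough. Every fact used in the analysis is proved below.

### 1.3 Organization of the Paper

Section 2 covers signed ring families and greedy vectors. Section 3 gives the algorithm and the main result, Theorem 3.5. Section 4 describes all minimizers, and Section 5 lists open questions.

## 2 Background on Bisubmodularity

### 2.1 Signed Ring Families and Skew Graphs

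A *skew graph* is a directed graph whose nodes come in pairs $u,-u$, and in which $u\to w$ is an arc exactly when $-w\to -u$ is. Signed sets of nodes, $\sqcap$ and $\sqcup$ are defined as above. A signed set is *feasible* if no arc leaves it, and $\mathcal R(G)$ denotes the family of feasible sets of a skew graph $G$.

This family is clearly closed under $\sqcap$. For $\sqcup$, let $X,Y$ be feasible, $u\in X\sqcup Y$, and $u\to w$ an arc. Then $w\in X\cup Y$. Also $-w\notin X\cup Y$, since otherwise the arc $-w\to-u$ would put $-u$ in $X\cup Y$. So $w\in X\sqcup Y$.

As in [15], the input family is $\mathcal R(G)$ for a given skew graph $G=(\overline E,C)$. Every signed ring family containing $\emptyset$ has this form [1, 17], and $C=\emptyset$ gives all signed sets. (If a family has least member $B\ne\emptyset$, one first deletes $B\cup-B$ and works with $X\mapsto f(B\cup X)$.) By subtracting a constant we assume $f(\emptyset)=0$.

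To remove cycles, note that the negation of a strong component of $G$ is again a strong component. Define the *contraction* $H$ of $G$ as follows. Its nodes are the strong components $K$ with $K\ne-K$. It has an arc $K\to L$ whenever $K\neq L$ and $K$ reaches $L$ in $G$. Thus $H$ is an acyclic skew graph on at most $2n$ nodes.

**Lemma 2.1** *Replacing a set of components by their union is a bijection from $\mathcal R(H)$ to $\mathcal R(G)$ that preserves $\sqcup$ and $\sqcap$.*

**Proof:** A member of $\mathcal R(G)$ is a union of components, none equal to its own negation, and these form a member of $\mathcal R(H)$. Conversely, the union of $X\in\mathcal R(H)$ is a signed set, and an arc could leave it only by going from some $K\in X$ to a component $L=-L$. But then $K$ reaches $L$ and, by skewness, $L$ reaches $-K$. This forces $-K\in X$, which is impossible. The operations are preserved because distinct components are disjoint. ■

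We may therefore regard $f$ as a bisubmodular function on $\mathcal R(H)$. In the rest of this section, $H$ is any acyclic skew graph with $2m$ nodes, and $f$ is bisubmodular on $\mathcal R(H)$ with $f(\emptyset)=0$.

### 2.2 Consistent Lists and Signed Greedy

A list $(u_1,\dots,u_{2m})$ of the nodes of $H$ is *consistent* if $u_{2m+1-i}=-u_i$ for all $i$ and every arc goes from a later node to an earlier one. To build such a list, choose a node $u$ with no outgoing arc, so that $-u$ has no incoming arc. Put $u$ first and $-u$ last, and repeat on the remaining nodes.

For $0\le i\le m$ the prefix $S_i=\{u_1,\dots,u_i\}$ is feasible. The set $S_m$ contains one node from every pair. The *greedy vector* of the list is given by

$$v(u_i)=f(S_i)-f(S_{i-1}),\qquad v(-u_i)=-v(u_i)\qquad(1\le i\le m).$$

For any vector $p$ on the nodes write $p(A)=\sum_{u\in A}p(u)$, and call $p$ *skew* if $p(-u)=-p(u)$ for all $u$. A skew vector satisfies (1) with equality. Part (a) of the next lemma is the classical property of the signed greedy algorithm [2, 5].

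**Lemma 2.2** *Let $v$ be the greedy vector of a consistent list.*

*(a) $v(X)\le f(X)$ for every feasible $X$, with equality for $X=S_0,\dots,S_m$.*

*(b) If $Z$ minimizes $f$, then $v(S_i\setminus Z)\ge0$ for $0\le i\le m$.*

**Proof:** The function $s=f-v$ is bisubmodular and vanishes on every $S_i$. We show by induction on $i$ that some minimizer of $s$ contains $S_i$; this is trivial for $i=0$.

Let $X\supseteq S_{i-1}$ minimize $s$. Then $X\sqcap S_i$ is $S_{i-1}$ or $S_i$, so (1) gives $s(X\sqcup S_i)\le s(X)$. Hence $X'=X\sqcup S_i$ is a minimizer that contains $S_{i-1}$ and does not contain $-u_i$. By the same argument $X'\sqcup S_i$ is a minimizer, and it contains $S_i$.

The only signed set containing $S_m$ is $S_m$ itself, so $\min s=s(S_m)=0$. This proves (a). Now (a) and (1) give

$$v(S_i\setminus Z)=f(S_i)-v(S_i\sqcap Z)\ge f(S_i)-f(S_i\sqcap Z)\ge f(S_i\sqcup Z)-f(Z)\ge0.\qquad■$$

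### 2.3 Size of the Marginal Values

Let $D_u$ be the set of nodes reachable from $u$, including $u$. Call $u$ *active* if $D_u$ is a signed set. In that case $D_u$ is feasible, and so is $D_u\setminus\{u\}$ because $H$ is acyclic. Define

$$\delta=\max\big(\{0\}\cup\{f(D_u)-f(D_u\setminus\{u\})\mid u\text{ active}\}\big).\tag{2}$$

**Lemma 2.3** *The function $f$ satisfies*

$$f(X\cup\{u\})-f(X)\le\delta\quad\text{whenever $X$ and $X\cup\{u\}$ are feasible.}\tag{3}$$

*If $\delta=0$, then the first half $S_m$ of any consistent list minimizes $f$.*

**Proof:** We may assume $u\notin X$. Since $D_u\subseteq X\cup\{u\}$, the node $u$ is active, $D_u\sqcup X=X\cup\{u\}$, and $D_u\sqcap X=D_u\setminus\{u\}$. So (3) follows from (1).

If $\delta=0$, the greedy vector is non-positive on $S_m$ and non-negative elsewhere. Lemma 2.2(a) then gives $f(X)\ge v(X)\ge v(S_m)=f(S_m)$ for every feasible $X$. ■

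## 3 The New BSFM Algorithm

The main subroutine keeps a consistent list and a skew vector $p$ of *priorities*. It repeatedly subtracts the greedy vector from $p$ and sorts the list. If the minimum function value is negative, the total priority of a minimizer grows steadily, while the priorities outside the minimizer stay bounded. So a node of very high priority must lie in every minimizer.

Throughout Sections 3.1 and 3.2 the graph is an acyclic skew graph with $2m\le 2n$ nodes.

### 3.1 Sorting the List

The list is *sorted* if $p(u_1)\ge\dots\ge p(u_{2m})$. By symmetry it suffices to check this on the first $m+1$ nodes. When an arc prevents two neighbors from changing places, they exchange their priorities instead.

**Subroutine** SORT

```
While p(u_i) < p(u_{i+1}) for some i with 1 ≤ i ≤ m do
    Set a = u_i and c = u_{i+1}.
    If c → a is an arc,
        exchange the priorities of a and c, and those of −a and −c.
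    Else
        exchange the places of a and c, and those of −a and −c.
    [ if i = m then c = −a; the two exchanges coincide and are done once ]
```

**Lemma 3.1** SORT *produces a sorted consistent list and a skew $p$ in $O(n^2)$ time. For any feasible set $Z$ and any $j$, it does not decrease $p(Z)$, and it does not increase the sum of the $j$ largest priorities outside $Z$.*

**Proof:** By symmetry, $-c,-a$ are also neighbors in the wrong order, and $-a\to-c$ is an arc exactly when $c\to a$ is. So each step keeps $p$ skew and the list symmetric. Neighbors change places only when no arc joins them, so the list stays consistent.

Each exchange of either kind removes one inversion from the sequence $p(u_1),\dots,p(u_{2m})$. Hence there are $O(n^2)$ steps. Scanning from the left, and moving back one position after each step, finds them all in $O(n^2)$ time.

An exchange of priorities takes place along an arc and gives the larger value to its head. If both ends are in $Z$, or both are outside $Z$, it only permutes values on that side. Otherwise the head is in $Z$ and the tail is not, since no arc leaves $Z$. Then a priority in $Z$ goes up and a priority outside $Z$ goes down. ■

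### 3.2 Finding an Element of Every Minimizer

**Subroutine** FIX$(g,\delta)$

Applies when $\delta>0$ and $g$ is a bisubmodular function on the feasible sets that satisfies $g(\emptyset)=0$ and (3).

```
Choose a consistent list and set p = 0.
Repeat 2n² times
    Compute the greedy vector v of the current list for g.
    Set p ← p − v.
    Call SORT.
If some node u has p(u) ≥ 2nδ, return u. Else return NONE.
```

**Lemma 3.2** *Let $Z$ minimize $g$. After each iteration of* FIX, *every node $u\notin Z$ has $p(u)<2n\delta$.*

**Proof:** Put $b(j)=j(2n-j)\delta$. We prove the invariant

$$p(A)\le b(|A|)\quad\text{for every set $A$ of at most $n$ nodes outside $Z$.}\tag{4}$$

The lemma is the case $|A|=1$. Initially (4) holds, and by Lemma 3.1 SORT preserves it. So suppose that the list is sorted and $p$ satisfies (4). We show that $p'=p-v$ satisfies (4) by induction on $j=|A|$, the case $j=0$ being trivial. Note that (3) gives $v(u)\le\delta$ for all $u\in S_m$.

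First suppose that $A$ contains a node $u\notin S_m$. Then $-u$ precedes $u$, so $p(u)\le 0$. Therefore

$$p'(u)=p(u)+v(-u)\le\delta\le(2n-2j+1)\delta=b(j)-b(j-1).$$

Adding the induction hypothesis for $A\setminus\{u\}$ gives $p'(A)\le b(j)$.

Now suppose that $A\subseteq S_m$. Let $u_i$ be the last node of $A$, let $B=(S_i\setminus Z)\setminus A$, and let $r=|B|$. Then $A\cup B=S_i\setminus Z$ has $j+r\le n$ nodes, and Lemma 2.2(b) gives

$$-v(A)\le v(B)\le r\delta.\tag{5}$$

Since the list is sorted, $p(B)\ge r\,p(u_i)$. Together with (4) this gives

$$(r+1)\,p(A)\le r\,p(A\setminus\{u_i\})+p(A\cup B)\le r\,b(j-1)+b(j+r)=(r+1)\big(b(j)-r\delta\big),$$

where the last step uses $r(j-1)^2+(j+r)^2=(r+1)(j^2+r)$. Thus $p(A)\le b(j)-r\delta$, and adding (5) gives $p'(A)\le b(j)$. ■

**Lemma 3.3** *If* FIX *returns a node, then that node belongs to every minimizer of $g$. If it returns* NONE, *then $\min g>-\delta$.*

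**Proof:** The first claim follows from Lemma 3.2. For the second, let $Z$ minimize $g$. By Lemmas 2.2(a) and 3.1, each iteration increases $p(Z)$ by at least $-g(Z)$. At the end all priorities are below $2n\delta$, and $|Z|\le n$. Hence $-2n^2g(Z)\le p(Z)<2n^2\delta$. ■

### 3.3 Adding Arcs

The outer loop adds arcs to $G$ without losing any minimizer. Let $H$ be the contraction of the current $G$, and suppose that (2) gives $\delta>0$, attained at the active node $t$. Let $H_t$ be $H$ with the nodes of $D_t\cup-D_t$ deleted, and define

$$f_t(Y)=f(D_t\cup Y)-f(D_t)\qquad\text{for }Y\in\mathcal R(H_t).$$

A feasible set of $H$ containing $t$ contains $D_t$ and avoids $-D_t$. Moreover no arc leaves $D_t$, and so no arc enters $-D_t$. It follows that $Y\mapsto D_t\cup Y$ is a bijection from $\mathcal R(H_t)$ to the feasible sets of $H$ that contain $t$. It preserves $\sqcup$ and $\sqcap$, so $f_t$ is bisubmodular. Also $f_t$ inherits (3) from $f$, so FIX applies to it.

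**Algorithm BSFM-PU (Priority Updates)**

```
Repeat
    Compute the contraction H of G, and δ from (2).
    If δ = 0,   [ Lemma 2.3 ]
        return the union of the components in the first half
        of a consistent list of H.
    Let t attain δ, and call FIX(f_t, δ) on H_t.
    If it returns a node u, add t → u and −u → −t to G.
    Else add t → −t to G.
```

To add an arc between components, choose a representative in each, and use the negations of these representatives for the skew arc. For $t\to-t$, join a representative of $t$ to its own negation. Then $G$ remains skew. The choice of representatives is immaterial, since feasible sets are unions of components.

**Lemma 3.4** *No minimizer of $f$ is made infeasible by the added arcs.*

**Proof:** Suppose that FIX returns NONE. By Lemma 3.3, every feasible $X$ containing $t$ has

$$f(X)>f(D_t)-\delta=f(D_t\setminus\{t\}).$$

So no minimizer contains $t$, and the arc $t\to-t$ leaves none of them.

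Suppose that FIX returns $u$. Call a set *$t$-optimal* if it minimizes $f$ among the feasible sets containing $t$. By Lemma 3.3, every $t$-optimal set contains $u$. Let $X$ minimize $f$. If $t\in X$, then $X$ is $t$-optimal, so $t\to u$ does not leave $X$.

If $-u\to-t$ left $X$, we would have $-u\in X$ and $-t\notin X$. For a $t$-optimal set $Z$, the set $Z\sqcup X$ would then contain $t$ but not $u$, while

$$f(Z\sqcup X)\le f(Z)+f(X)-f(Z\sqcap X)\le f(Z).$$

This would be a $t$-optimal set without $u$, a contradiction. ■

**Theorem 3.5** *Let $G$ be a skew graph on $\overline E$, and let $f:\mathcal R(G)\to\mathbb R$ be bisubmodular. Algorithm BSFM-PU finds a minimizer of $f$ in $O(n^5\mathrm{EO}+n^6)$ time. It is fully combinatorial and evaluates $f$ only on $\mathcal R(G)$.*

**Proof:**

**There are $O(n^2)$ rounds.** In every round but the last, the algorithm adds an arc from $t$ to a node outside $D_t$. Indeed, a returned node $u$ lies in $H_t$, and $-t\notin D_t$ because $t$ is active. This arc is therefore new, and there are only $2n(2n-1)$ possible arcs.

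**The output is optimal.** Adding arcs shrinks the feasible family, and by Lemma 3.4 it keeps all minimizers. By Lemmas 2.1 and 2.3, the output minimizes $f$ over the final family, and hence over the original one.

**Each round takes $O(n^3\mathrm{EO}+n^4)$ time.** Computing $H$ and $\delta$ takes $O(n\mathrm{EO}+n^3)$ time. Each of the $2n^2$ iterations of FIX makes $O(n)$ oracle calls, all on feasible sets. It spends $O(n^2)$ further time writing out those sets and sorting.

**The algorithm is fully combinatorial.** The threshold $2n\delta$ is obtained by repeated addition, and all other arithmetic on function values is subtraction or comparison. Since SORT only permutes priorities, every number computed from $f$ is a signed sum of $O(n^2)$ of its values. So for rational data all numbers have polynomial size. ■

Since $n^5\mathrm{EO}+n^6=O(n^6\mathrm{EO})$, Theorem 3.5 gives both the $O(n^7\mathrm{EO}\log n)$ strongly polynomial bound and the $O(n^9\mathrm{EO}\log^2n)$ fully combinatorial bound of [15].

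## 4 An Extension: Finding All Minimizers

McCormick and Fujishige [15, Section 4.1] also compute a compact description of all minimizers. Here it can be read off the final graph, much as in [13, Section 4].

**Corollary 4.1** *In the setting of Theorem 3.5, and within the same time bound, we can find a set $K$ such that the minimizers of $f$ are exactly the feasible sets of the final graph that contain $K$.*

**Proof:** Work in the final contraction $H$, where $\delta=0$ and every original minimizer is still feasible. By (1) the minimizers are closed under $\sqcap$, so there is a least one, $K$.

If $X\subseteq Y$ are feasible, we can add the nodes of $Y\setminus X$ to $X$ in the order of a consistent list and stay feasible throughout. So (3) gives $f(Y)\le f(X)$. Hence the minimizers are exactly the feasible supersets of $K$.

To find $K$, start from the output of BSFM-PU. Delete single nodes as long as this keeps the set feasible and its value unchanged. If the current set $X$ is not $K$, then the last node of $X\setminus K$ in a consistent list can be deleted. The process therefore ends at $K$, after $O(n^2\mathrm{EO}+n^3)$ time. ■

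## 5 Conclusions and Open Questions

A symmetric list, a vector of priorities and the invariant (4) suffice to prove that BSFM has a strongly polynomial, fully combinatorial algorithm. McCormick and Fujishige [15, Section 5] asked for algorithms that do not maintain a convex combination of vertices. Kamiyama [13] gave one for SFM, and Theorem 3.5 gives one for BSFM.

Our algorithm discards its priorities after each round. Can they be reused? Ene and Nguyen [6] avoid restarts in a cutting plane method, and obtain a randomized $\widetilde O(n^2\mathrm{EO}+n^3)$ algorithm for SFM. It would be interesting to obtain a comparable saving for a fully combinatorial BSFM algorithm. It is also natural to ask whether priority updates apply to the skew-bisubmodular functions of [8], where the two signs no longer play symmetric roles.
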